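\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[boxed]{algorithm2e}
\usepackage{hyperref}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{assumption}[propo]{Assumption}
\newtheorem{thm}[propo]{Theorem}
\newtheorem{coro}[propo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[propo]{Remark}
\newtheorem{example}[propo]{Example}

\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\ball{\mathbb{B}}
\def\cD{\mathcal{D}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\hnu{\widehat{\nu}}
\def\one{\mathbf{1}}
\def\<{\langle}
\def\>{\rangle}
\def\sT{{\sf T}}
\def\rev{{\rm rev}}
\def\Regret{{\sf Regret}}
\def\TMP{{\rm TMP}}
\def\de{{\rm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

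\title{Instance-Optimal Multi-Product Dynamic Pricing\\ with Heterogeneous Price Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller prices sets of differentiated products, each described by $d$ features, for $T$ successive customers. The customers follow a Multinomial Logit (MNL) model whose valuations and price sensitivities are unknown linear functions of the features. Known regret guarantees for this problem grow at least like $\sqrt T$ on every instance, and the best is $\widetilde O(\sqrt{dT})$. We show that the regret of each instance is governed by a convex design problem, which weighs the cost of price experiments against the information that optimal prices supply for free. We give a policy, named TMP, that adapts to this problem without knowing the parameters, the feature distribution or the horizon, and we prove a lower bound around every interior instance. The bounds agree up to a factor $O(\log\log T)$ at finite horizons beyond an explicit threshold, and up to a dimension-free constant as $T\to\infty$. In particular, $\sqrt T$ regret is often avoidable when products compete. If features are independent across products and a fraction $\delta$ of the consideration sets differ in size from the most common size, the regret of TMP is $O\big(\frac d\delta\log(1+\delta\sqrt{T/d})\big)$ for all parameter values. This is the minimax rate when the features include an intercept and $T\ge d^4$.
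\end{abstract}

\section{Introduction}
A visitor to a booking site or an online store compares a handful of listings and buys at most one. The platform sees the features of these listings and sets their prices. To price well, it must learn from past purchases how much customers value each feature and how strongly they react to the price of each kind of product.

The two effects are hard to tell apart. If a product always carries the same price, a high valuation with a high sensitivity looks like a low valuation with a low sensitivity. The usual remedy is to post deliberately suboptimal prices, which costs revenue. A multi-product seller, however, gets some price variation for nothing: the best price for a listing depends on the listings shown beside it, and these change from visitor to visitor. She should pay only for the information that is still missing, and only on the visits that provide it most cheaply.

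We make this precise in the MNL model of Javanmard, Nazerzadeh and Shao~\cite{JNS}. Let $J$ be the information matrix generated by the optimal prices, and let $G(X)$ be the information in a price experiment on a consideration set with features $X$. Define
\[
\Psi_s=\inf_{0\le w(\cdot)\le1}\Big\{s\,\E[w(X)]+\tr\big(J+\E[w(X)G(X)]\big)^{-1}\Big\},
\]
where $w(X)$ is the probability of experimenting on $X$. Our {\bf T}argeted {\bf M}arkup {\bf P}olicy (TMP) has regret $O(d+\int_d^T\Psi_s\,\de s/s)$ on every instance. Conversely, for every $s\le T$, any policy has regret $\Omega(\Psi_s\log(eT/s))$ somewhere in the ball of radius $\sqrt{\Psi_s/s}$ around that instance, provided the ball lies in the parameter space. The regret of TMP never exceeds $O(\sqrt{dT})$. Depending on the instance, its leading term can also be $\sqrt T$, $\sqrt{T/d}$ or $d\log T$.

\subsection{Related Work}
The model and the M3P policy are due to~\cite{JNS}, which states a regret bound of $O(\log(Td)(\sqrt T+d\log T))$ and proves a lower bound of $\Omega(\sqrt T)$. The proof of the upper bound leaves out the cost of the exploration periods, of which there are order $d\sqrt T$. Indeed, no policy satisfies the stated bound uniformly in $d$ (Remark~\ref{rem:source}). Perivier and Goyal~\cite{PG} obtain $O(d\sqrt T\log T)$ for adversarial features. Erginbas, Courtade and Ramchandran~\cite{ECR} let the seller choose the assortment as well. For that problem, which includes pricing alone, Zhang, Han, Shan, Blanchet and Zhou~\cite{ZHSBZ} obtain $\widetilde O(\sqrt{dT})$, the best guarantee we know of. For a single product, $\sqrt{dT}$ is the worst-case rate up to logarithms~\cite{XW,ZJY}; see also~\cite{BK}. None of these guarantees falls below $\sqrt T$ on any instance.

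The closest work in spirit is that of Chai, Duan, Fan and Wang~\cite{CDFW} on a single product with linear demand. They perturb all prices by a common amount, tune it through the spectrum of the information matrix at the optimal prices, and obtain a dimension-free $\widetilde O(\sqrt T)$ bound at long horizons under a condition on the features. Their lower bound is a worst-case bound of order $\sqrt T$. A common perturbation corresponds to a constant $w$ in the definition of $\Psi_s$, which can lose a factor $\sqrt d$ (Example~\ref{ex:target}).

The link between $\sqrt T$ regret and uninformative prices is due to Broder and Rusmevichientong~\cite{BR}, who also show that logarithmic regret is possible when every price is informative. A similar divide appears in adaptive control~\cite{ZS,Liu}. For linear demand, exogenous variation is known to be a substitute for exploration~\cite{QB,KB}. The idea that rival products shift a product's markup, and so identify its price coefficient, comes from the instruments of Berry, Levinsohn and Pakes~\cite{BLP}.

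Several of our tools are borrowed. Describing the difficulty of an instance by an allocation problem goes back to Graves and Lai~\cite{GL}. Selecting points from a stream by thresholding their informativeness, or the derivative of a design criterion, appears in~\cite{RJZ,PW}. Our lower bound uses the van Trees inequality~\cite{GiL} and bounds a policy's information by its regret, as in~\cite{KZ,ZS}.

\subsection{Contributions and Challenges}
We contribute 1) a polynomial-time policy whose regret adapts to the instance (Theorem~\ref{thm:upper}); 2) a lower bound around every interior instance, which shows that this adaptation is optimal (Theorem~\ref{thm:lower}, Corollaries~\ref{cor:finite} and~\ref{cor:asym}); and 3) explicit conditions under which competition between products reduces the regret from $\sqrt T$ to $\log T$ (Corollary~\ref{cor:comp}). For example, the regret is logarithmic whenever customers compare at least two independent products whose features fill an open set and whose price sensitivity is not constant.

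There are three main difficulties. First, the best design depends on unknown quantities. We replace it by a threshold rule that competes with all designs at once and never solves the design problem. Second, the usual confidence ellipsoids control the squared estimation error by $d$ times the largest eigenvalue of the inverse design matrix. We need the trace of that matrix, with no logarithmic loss and only $O(d)$ forced experiments per episode. Third, a lower bound at a given instance needs a prior shaped by that instance, and it must account for the information that the spread of the prior itself creates.

Our scope is narrower than that of some earlier work. We need i.i.d.\ consideration sets with well-conditioned features, whereas~\cite{PG} allows adversarial ones. Like~\cite{JNS}, and unlike~\cite{ZHSBZ}, we do not optimize the dependence on the set size or on the range of the utilities. We do not know whether the factor $\log\log T$ in Corollary~\ref{cor:finite} is needed.

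\section{Model}\label{sec:model}
In period $t$ a customer arrives with a consideration set of $n_t\in\{1,\dots,N\}$ products. Their feature vectors $x_1,\dots,x_{n_t}\in\reals^d$ are the rows of a matrix $X_t$. The matrices $X_t$ are drawn independently from an unknown distribution $\cD$. The number of rows may be fixed or random, and the rows of one matrix may be dependent.

The seller sees $X_t$ and posts $p_t\in[0,\infty)^{n_t}$. Under the parameter $\nu=(\theta,\gamma)\in\reals^{2d}$, product $i$ has valuation $\alpha_i=\<x_i,\theta\>$, price sensitivity $\beta_i=\<x_i,\gamma\>$ and mean utility $u_i=\alpha_i-\beta_ip_i$. In matrix form,
\[
u=Z(X,p)\,\nu,\qquad Z(X,p)=[\,X,\ -\diag(p)X\,].
\]
The customer buys product $i$, or buys nothing, with respective probabilities
\begin{equation}\label{eq:mnl}
q_i(u)=\frac{e^{u_i}}{1+\sum_je^{u_j}},\qquad q_\emptyset(u)=\frac1{1+\sum_je^{u_j}}.
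\end{equation}
The seller observes the vector $y_t\in\{0,1\}^{n_t}$ of purchase indicators. The true parameter is $\nu_0$.

\begin{assumption}\label{ass:x}
Every row of $X\sim\cD$ satisfies $\|x_i\|^2\le d$, and $c_{\min}I\preceq\E[X^\sT X]\preceq c_{\max}I$ with $c_{\min}>0$.
\end{assumption}

\begin{assumption}\label{ass:nu}
The parameter $\nu_0$ is \emph{admissible}: $|\alpha_i|\le W$ and $0<L_0\le\beta_i\le W$ for every row of every $X$ in the support of $\cD$.
\end{assumption}

These bounds are the ones used in the proofs of~\cite{JNS}, where $x_i\in[-1,1]^d$, and they are in force throughout. The letters $c,C$, with or without subscripts, denote positive constants that depend only on $(N,W,L_0,c_{\min},c_{\max})$. In particular they do not depend on $d$ or $T$. Unsubscripted constants may change from line to line. We write $\ball(\nu,r)$ for the closed Euclidean ball and call it admissible if all its points are. We put $\|v\|_A^2=v^\sT Av$, and $\tr A^{-1}=\infty$ when $A$ is singular.

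\section{Benchmark policy}
The expected revenue of a price vector is $\rev(p)=\sum_ip_iq_i$. The benchmark knows the parameter and maximizes this quantity in every period, so the regret of a policy $\pi$ under $\nu$ is
\[
\Regret^\pi(T,\nu)=\E\sum_{t=1}^T\Big(\max_p\rev_t(p)-\rev_t(p_t)\Big).
\]
Formula~\eqref{eq:g} below is \cite[Proposition 3.1]{JNS}. We also need a two-sided bound on the revenue loss and the derivative of the optimal price. Put $P=(2+W+\log N)/L_0$.

\begin{propo}\label{pro:price}
Let $n\le N$ and $(\alpha,\beta)\in[-W,W]^n\times[L_0,W]^n$. The equations
\begin{equation}\label{eq:g}
B=\sum_{i=1}^n\frac{e^{\alpha_i-1-\beta_iB}}{\beta_i},\qquad p_i^*=\frac1{\beta_i}+B
\end{equation}
define a unique $B>0$ and a smooth map $p^*=g(\alpha,\beta)\in[0,P]^n$. For all $p\in[0,\infty)^n$,
\begin{equation}\label{eq:gap}
c\min\{1,\|p-p^*\|^2\}\le B-\rev(p)\le C\min\{1,\|p-p^*\|^2\}.
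\end{equation}
If $q^*$ denotes the purchase probabilities at $p^*$, then
\begin{equation}\label{eq:dg}
\de p_i^*=-\frac{\de\beta_i}{\beta_i^2}+\sum_{j=1}^n\frac{q_j^*}{\beta_j}\,(\de\alpha_j-p_j^*\,\de\beta_j).
\end{equation}
\end{propo}

For any $\nu\in\reals^{2d}$, let $p_\nu(X)$ be the value of $g$ at $(X\theta,X\gamma)$ after clipping the entries of $X\theta$ to $[-W,W]$ and those of $X\gamma$ to $[L_0,W]$. For admissible $\nu$ this is the optimal price vector. By~\eqref{eq:dg} the map $g$ is $C$-Lipschitz, so Assumption~\ref{ass:x} gives
\begin{equation}\label{eq:lip}
\E\|p_\nu(X)-p_{\nu'}(X)\|^2\le C\|\nu-\nu'\|^2\qquad\text{for all }\nu,\nu'\in\reals^{2d}.
\end{equation}

We next measure how much the benchmark's prices reveal. Define the $2d\times2d$ matrices
\[
M(X,p)=Z(X,p)^\sT Z(X,p),\qquad G(X)=I_2\otimes X^\sT X,\qquad J_\nu=\E\,M(X,p_\nu(X)).
\]
For admissible $\nu$, the matrix $J_\nu$ is, up to constants, the Fisher information in one period of optimal pricing. A \emph{design} is a measurable function $w$ of $X$ with values in $[0,1]$. Write $\bar w=\E\,w(X)$ and $G_w=\E[w(X)G(X)]$, and set
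\begin{equation}\label{eq:Psi}
\Psi_s(\nu)=\inf_w\big\{s\bar w+\tr(J_\nu+G_w)^{-1}\big\},\qquad
\Phi_T(\nu)=d+\int_d^T\Psi_s(\nu)\,\frac{\de s}s.
\end{equation}
The first term in $\Psi_s$ counts the experiments made in $s$ periods. The second is, up to constants, $s$ times the variance of the estimate that those periods produce. The objective is convex in $w$.

\section{Targeted Markup Policy (TMP)}
The policy works in episodes of geometrically growing length and keeps its estimate fixed within each. In every period it posts one of two vectors: the greedy prices, or the greedy prices plus one. The second choice is called a \emph{markup}.

Let $U$ be the regularized design matrix of the current episode. Posting $p$ lowers $\tr U^{-1}$ by about $\tr(U^{-2}M(X,p))$. After a short warm-up, TMP marks up exactly when the extra reduction exceeds a threshold, which falls as the episode proceeds.

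The estimate is a penalized maximum likelihood estimate. Put $R=1+\sqrt N\,W(P+2)$ and
\[
\varphi(u)=\log\Big(1+\sum_ie^{u_i}\Big)+\frac12(\|u\|-R)_+^2 .
\]
The second term vanishes near all utilities that can occur under TMP, and it makes $\varphi$ strongly convex. With $E_k$ the periods of episode $k$ and $Z_t=Z(X_t,p_t)$, the loss is
\begin{equation}\label{eq:loss}
\cL_k(\nu)=\sum_{t\in E_k}\big[\varphi(Z_t\nu)-\<y_t,Z_t\nu\>\big]+\frac\rho2\|\nu-\hnu^{k-1}\|^2 .
\end{equation}
The tuning parameters are
\begin{equation}\label{eq:tune}
c_1=\frac1{2+2(P+1)^2},\qquad \kappa=\frac{e^{-2R}}{(1+Ne^{2R})^2},\qquad
\rho=\frac{Nd}{2c_1},\qquad m=\Big\lceil\frac{256\,\rho}{\kappa^2c_1c_{\min}}\Big\rceil .
\end{equation}
Assumption~\ref{ass:x} forces $c_{\min}\le N$, so $2d\le\rho\le Cd$ and $d\le m\le Cd$.

\begin{algorithm}[t]
\caption{TMP policy for multi-product dynamic pricing}
\textbf{Input:} $d$, $N$, $W$, $L_0$, $c_{\min}$. Set $\hnu^0=0$.\\
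\textbf{For} each episode $k=1,2,\dots$, with $\ell_k=2^km$:\\
1:\quad Set $U\leftarrow\rho I$. In each period $t$ of the episode, let $p^0=p_{\hnu^{k-1}}(X_t)$ and $p^1=p^0+\one$. After posting $p_t$, set $U\leftarrow U+M(X_t,p_t)$.\\
2:\quad \underline{Warm-up phase:} for $m$ periods, choose between $p^0$ and $p^1$ by a fair coin.\\
3:\quad \underline{Targeting phase:} in the $j$-th of the next $\ell_k$ periods, post $p^1$ if
\begin{equation}\label{eq:rule}
\tr\Big(U^{-2}\big[M(X_t,p^1)-M(X_t,p^0)\big]\Big)>\frac{\ell_k}{j^2},
\end{equation}
and post $p^0$ otherwise.\\
4:\quad \underline{Learning:} set $\hnu^k=\arg\min_{\nu\in\reals^{2d}}\cL_k(\nu)$.
\end{algorithm}

A period takes $O(Nd^2+N^3)$ operations and the solution of the scalar equation in~\eqref{eq:g}. An episode ends with one smooth, strongly convex minimization. The prices in an episode do not depend on the purchases made in that episode. Hence those purchases are independent given the earlier episodes and the features and prices of the current one.

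\section{Regret Analysis for TMP}
Our main result bounds the regret by the quantity in~\eqref{eq:Psi}.

\begin{thm}{\bf (Regret upper bound)}\label{thm:upper}
Under Assumptions~\ref{ass:x} and~\ref{ass:nu}, for every $T\ge d$,
\[
\Regret^{\TMP}(T,\nu_0)\le C\,\Phi_T(\nu_0).
\]
In particular, the regret is at most $C\min\{\sqrt{dT},\ \Psi_T(\nu_0)\log(eT/d)\}$. If $J_{\nu_0}$ has $k$ eigenvalues below a number $\lambda\in(0,1]$, the regret is at most $C\big(\sqrt{kT}+\frac d\lambda\log(eT/d)\big)$.
\end{thm}

The proof uses the next three statements. All proofs are in the appendix. The first says that $\Psi_s$ is stable in the parameter. The free factor $a$ will stop errors from growing across episodes.

\begin{lemma}\label{lem:Psi}
Let $\nu,\nu'\in\reals^{2d}$ and $s>0$.
\begin{enumerate}
\item[(i)] $\Psi_s(\nu)$ is nondecreasing in $s$, and $\Psi_s(\nu)/s$ is nonincreasing. Moreover $\Psi_s(\nu)\ge cd$, and $\Psi_s(\nu)\le C\sqrt{ds}$ for $s\ge d$.
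\item[(ii)] For every $a\in(0,1]$, $\ \Psi_s(\nu')\le (C/a)\Psi_s(\nu)+as\|\nu-\nu'\|^2$.
\end{enumerate}
\end{lemma}

The second says that rule~\eqref{eq:rule} is as good as the best design. Let $\E_k$ be expectation given the history before episode $k$, and let $U^k$ be the matrix $U$ at the end of episode $k$.

\begin{lemma}\label{lem:rule}
Let $D_k$ be the number of markups in the targeting phase of episode $k$. Then
\[
\E_k\big[D_k+\ell_k\tr(U^k)^{-1}\big]\le C\,\Psi_{\ell_k}(\hnu^{k-1}).
\]
\end{lemma}

The third bounds the estimation error by the same trace.

\begin{propo}\label{pro:est}
For every $k\ge1$,
\[
\E_k\|\hnu^k-\nu_0\|^2\le C\,\E_k\tr(U^k)^{-1}+\tfrac18\|\hnu^{k-1}-\nu_0\|^2 .
\]
\end{propo}

We now turn to the converse. It applies even to policies built for the instance at hand.

\begin{thm}{\bf (Regret lower bound)}\label{thm:lower}
Let $\ball(\nu_0,r)$ be admissible, and let $\pi$ be any policy, possibly randomized and possibly depending on $\cD,\nu_0,r$ and $T$. For every real $s\in[1,T]$,
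\[
\sup_{\nu\in\ball(\nu_0,r)}\Regret^\pi(T,\nu)\ge c\,\min\{\Psi_s(\nu_0),\,sr^2\}\,\log(eT/s).
\]
\end{thm}

For a parameter set $\cV$, write $\Regret^*(T,\cV)=\inf_\pi\sup_{\nu\in\cV}\Regret^\pi(T,\nu)$, where $\pi$ may know $\cD$, $\cV$ and $T$. TMP knows none of the three, yet it nearly attains this value.

\begin{coro}{\bf (Finite horizons)}\label{cor:finite}
Let $\cV$ be any union of admissible balls of radius $r\le1$. For $T\ge d/r^6$,
\[
\sup_{\nu\in\cV}\Regret^{\TMP}(T,\nu)\le C\big(1+\log\log(eT)\big)\,\Regret^*(T,\cV).
\]
\end{coro}

At a fixed instance and long horizons, the gap is a constant.

\begin{coro}{\bf (Long horizons)}\label{cor:asym}
Let $\ball(\nu_0,r)$ be admissible, with $r>0$ arbitrarily small. If $J_{\nu_0}$ is invertible, put $\Lambda_T=\tr(J_{\nu_0}^{-1})\log T$. Otherwise let the $k$ columns of $V$ be an orthonormal basis of its kernel, and put
\[
\Lambda_T=\Gamma\sqrt T,\qquad \Gamma=2\inf_{w:\,V^\sT G_wV\succ0}\sqrt{\bar w\,\tr(V^\sT G_wV)^{-1}};
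\]
this constant satisfies $ck/\sqrt d\le\Gamma\le C\sqrt k$. In both cases, for all large $T$,
\[
\Regret^{\TMP}(T,\nu_0)\le C\Lambda_T\qquad\text{and}\qquad\Regret^*(T,\ball(\nu_0,r))\ge c\Lambda_T .
\]
\end{coro}

We can make the bounds explicit when products are sampled independently, as in~\cite{JNS}. Suppose that the rows of $X$ are i.i.d.\ copies of a vector $x$ and are independent of their number $n$. Define
\[
\delta=1-\max_j\prob(n=j),\qquad
\upsilon(\nu)=\min_{0\le b\le P}\Var\big(\<x,\theta\>-b\<x,\gamma\>-\log\<x,\gamma\>\big).
\]
These measure variation in the number of rivals and in their attractiveness. Let
\[
F_T(\lambda)=\frac d\lambda\log\Big(1+\lambda\sqrt{T/d}\Big),\qquad F_T(0)=\sqrt{dT}.
\]

\begin{coro}{\bf (Competition replaces exploration)}\label{cor:comp}
Suppose that products are sampled independently.
\begin{enumerate}
\item[(i)] For $T\ge d$ and every admissible $\nu$,
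\[
\Regret^{\TMP}(T,\nu)\le C\,F_T\big(\delta+\prob(n\ge2)\,\upsilon(\nu)\big)\le C\,F_T(\delta).
\]
\item[(ii)] Suppose that $L_0<W$ and that the first coordinate of $x$ is always $1$. For $T\ge d^4$, the minimax regret over all admissible parameters is at least $c\,F_T(\delta)$. Hence TMP is minimax up to a constant.
\end{enumerate}
\end{coro}

Thus any fixed amount of variation in the set size gives regret $O(d\log T)$, uniformly in the parameter. If the size is fixed and at least two, the regret is still logarithmic when $\upsilon(\nu)>0$. This holds whenever the support of $x$ contains three collinear points with different price sensitivities. Indeed, $\upsilon(\nu)=0$ would make the strictly concave function $\log\<x,\gamma\>$ agree with an affine function at those three points.

\begin{remark}\label{rem:source}
Take $n\equiv N$, and let $x$ consist of a $1$ followed by $d-1$ independent random signs. The parameters in the proof of Corollary~\ref{cor:comp}(ii) have $\|\nu\|_1\le W$, so the assumptions of~\cite{JNS} hold. At $T=d^4$ every policy has worst-case regret at least $cd^{5/2}$, whereas $\log(Td)(\sqrt T+d\log T)=O(d^2\log d)$. A bound of that form therefore needs a further hypothesis. Theorem~\ref{thm:upper} supplies one: if all but $O(1)$ eigenvalues of $J_{\nu_0}$ exceed a positive constant, TMP has regret $O(\sqrt T+d\log T)$.
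\end{remark}

\begin{example}\label{ex:target}
Targeting can change the order of the regret. Let $N=1$, $L_0<1/2$ and $W>1$. Draw a type $j$ uniformly from $\{1,\dots,d\}$ and let $x=\sqrt d\,\zeta e_j$, where $\zeta=1$ if $j=1$ and $\zeta$ is uniform on $\{1/2,1\}$ otherwise. Take $\theta_0=0$ and $\gamma_0=\one/\sqrt d$. By~\eqref{eq:g}, the optimal price is an absolute constant divided by $\zeta$. So $J_{\nu_0}$ has one $2\times2$ block per type. The first block has rank one, and the others all equal a fixed invertible matrix.

For $s\ge d$, the design equal to $\sqrt{d/s}$ on type $1$ and to zero elsewhere gives $\Psi_s\le3\sqrt{s/d}+Cd$. Hence TMP has regret $O(\sqrt{T/d}+d\log T)$. In contrast, every constant design $w\equiv\eta$ has objective at least $s\eta+1/\eta\ge2\sqrt s$.
\end{example}

\subsection{Proof Sketch for Theorem~\ref{thm:lower}}
Suppose for simplicity that $sr^2\ge2\Psi_s$. Take a nearly optimal design $w_0$ and a prior around $\nu_0$ with covariance of order $(J_{\nu_0}+G_{w_0})^{-1}/s$. A policy with Bayes regret $\cR$ can move away from the optimal prices only by a total squared amount of order $\cR$. After $t$ periods, its information per period is therefore dominated by that of a design with $\bar w\lesssim\Psi_s/s+\cR/(s+t)$.

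The definition of $\Psi_s$ limits the accuracy of every such design. We show that the resulting parameter error must appear in the prices, and the van Trees inequality then gives
\[
\cR\gtrsim\sum_{t=1}^T\frac1{s+t}\Big(\Psi_s-\frac{s\,\cR}{s+t}\Big).
\]
The coefficients of $\cR$ on the right sum to at most one, and the theorem follows. Appendix~\ref{app:lower} gives the details.

\newpage
\appendix
\section{Proof of Main Theorems}
We first record three facts that are used throughout. Since $M(X,p)=\sum_i\binom{1}{-p_i}\binom{1}{-p_i}^{\!\sT}\otimes x_ix_i^\sT$,
\begin{align}
&M(X,p)\preceq2M(X,p')+2\|p-p'\|_\infty^2\,G(X)&&\text{for all }p,p',\label{eq:M1}\\
&M(X,p)\preceq C\,G(X),\qquad \tr M(X,p)\le\rho&&\text{for }p\in[0,P+1]^n,\label{eq:M2}\\
&M(X,p)+M(X,p+\one)\succeq c_1G(X)&&\text{for }p\in[0,P]^n.\label{eq:M3}
\end{align}
For~\eqref{eq:M3}, the sum of the two $2\times2$ matrices attached to product $i$ has determinant $1$ and trace at most $1/c_1$. So its smaller eigenvalue is at least $c_1$.

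\subsection{Proof of Theorem~\ref{thm:upper}}
Write $\Psi_s=\Psi_s(\nu_0)$, $e_k=\E\|\hnu^k-\nu_0\|^2$ and $\ell_0=m$. Admissibility gives $c_{\min}\|\nu_0\|^2\le\nu_0^\sT\E[G(X)]\nu_0\le2NW^2$, so $\ell_0e_0\le Cd$.

By Proposition~\ref{pro:est} and Lemma~\ref{lem:rule}, there is $C_2\ge1$ with
\[
e_k\le C_2\,\E\,\Psi_{\ell_k}(\hnu^{k-1})/\ell_k+e_{k-1}/8.
\]
Lemma~\ref{lem:Psi}(ii) with $a=1/(8C_2)$ turns this into $e_k\le C\Psi_{\ell_k}/\ell_k+e_{k-1}/4$. Equivalently, $\ell_ke_k\le C\Psi_{\ell_k}+\frac12\ell_{k-1}e_{k-1}$. Let $K$ be the episode that contains period $T$. Summing, and using $\Psi_s\ge cd$, we get
\begin{equation}\label{eq:sumerr}
\sum_{k=0}^K\ell_ke_k\le C\sum_{k=1}^K\Psi_{\ell_k}.
\end{equation}

By~\eqref{eq:gap}, a warm-up period or a markup costs at most $C$. Any other period of episode $k$ costs at most $C\|p_{\hnu^{k-1}}(X_t)-p_{\nu_0}(X_t)\|^2$. By~\eqref{eq:lip}, Lemma~\ref{lem:rule} and Lemma~\ref{lem:Psi}(ii) with $a=1$, the expected regret of the whole of episode $k$ is at most
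\[
C(m+\E D_k+\ell_ke_{k-1})\le C(\Psi_{\ell_k}+\ell_{k-1}e_{k-1}).
\]
The regret of each period is nonnegative, so~\eqref{eq:sumerr} gives $\Regret^{\TMP}(T,\nu_0)\le C\sum_{k=1}^K\Psi_{\ell_k}$.

We compare this sum with $\Phi_T$ using Lemma~\ref{lem:Psi}(i). For $1\le k<K$, the intervals $[\ell_k/2,\ell_k]$ lie in $[d,T]$ and do not overlap, and $\Psi_{\ell_k}\le2\int_{\ell_k/2}^{\ell_k}\Psi_s\,\de s/s$. For the last term, either $\ell_K\le2T$, or $K=1$ and $\ell_K=2m\le CT$. In both cases $\Psi_{\ell_K}\le C\Psi_T$. Finally,
\[
\int_d^T\Psi_s\frac{\de s}s\ge(T-d)\frac{\Psi_T}T\ge\Psi_T-\Psi_d\ge\Psi_T-Cd,
\]
so $\Psi_T\le C\Phi_T$. This proves the main bound.

The bounds $C\sqrt{dT}$ and $C\Psi_T\log(eT/d)$ follow from Lemma~\ref{lem:Psi}(i). For the last claim, take the constant design $w\equiv\sqrt{k/(2s)}$, which is at most $1$ because $k\le2d\le2s$. It gives $\Psi_s\le C\sqrt{ks}+2d/\lambda$, and we integrate. \qed

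\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The next lemma converts parameter error into price error. It is proved in Appendix~\ref{app:sens}.

\begin{lemma}\label{lem:sens}
Let $\varpi$ be a probability density on an admissible ball. Let $K(X)=\E_\varpi\nabla_\nu p_\nu(X)\in\reals^{n\times2d}$ be the averaged Jacobian of the optimal prices, and put $Q=\E[K(X)^\sT K(X)]$ and $\bar J=\E_\varpi J_\nu$. If $A\succ0$ and $\bar J\preceq A\preceq CI$, then $\tr(QA^{-1})\ge c\tr A^{-1}$.
\end{lemma}

\paragraph{Step 1: the prior.}
Put $\psi=\Psi_s(\nu_0)$ and $\epsilon=\min\{1,sr^2/(2\psi)\}$. Choose a design $w_0$ such that $A_0=J_{\nu_0}+G_{w_0}$ satisfies $s\bar w_0+\tr A_0^{-1}\le2\psi$. Let
\[
\nu=\nu_0+\sqrt{\epsilon/s}\;A_0^{-1/2}\zeta,
\]
where the coordinates of $\zeta$ in an orthonormal eigenbasis of $A_0$ are i.i.d.\ with density $\cos^2(\pi z/2)$ on $[-1,1]$. Then
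\begin{equation}\label{eq:radius}
\|\nu-\nu_0\|^2\le(\epsilon/s)\tr A_0^{-1}\le2\epsilon\psi/s\le r^2 .
\end{equation}
The density $\varpi$ of $\nu$ vanishes on the boundary of its support and has Fisher information $\pi^2(s/\epsilon)A_0$. It suffices to bound the Bayes regret $\cR$ under $\varpi$. From now on, expectations include the prior.

For $t\ge1$ define the design
\[
w_t(X)=\E\big[\min\{1,\|p_t-p_\nu(X_t)\|^2\}\,\big|\,X_t=X\big].
\]
By~\eqref{eq:gap},
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\bar w_t\le C\cR .
\end{equation}

\paragraph{Step 2: the information of the policy.}
Let $L_t(\nu)$ be the likelihood of the purchases before period $t$, given the features and the policy's random seed. The joint score is
\[
S_t=\nabla\log(\varpi L_t)(\nu)=\nabla\log\varpi(\nu)+\sum_{\tau=1}^{t-1}Z_\tau^\sT\big(y_\tau-q(Z_\tau\nu)\big).
\]
Given $\nu$, the terms of the sum are martingale differences. Let $z_i$ and $z_i^*$ be the rows of $Z_\tau$ and of $Z(X_\tau,p^*)$, where $p^*=p_\nu(X_\tau)$. The conditional covariance of term $\tau$ is at most
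\[
\sum_iq_iz_iz_i^\sT\preceq2\sum_iz_i^*z_i^{*\sT}+2\max_i\big\{q_i(p_{\tau i}-p_i^*)^2\big\}\,G(X_\tau).
\]
Since $q_i\le\min\{1,e^{W-L_0p_{\tau i}}\}$, the maximum is at most $C\min\{1,\|p_\tau-p^*\|^2\}$, however large the prices are. Hence $\cI_t=\E[S_tS_t^\sT]$ is positive definite and
\begin{equation}\label{eq:info}
\cI_t\preceq\frac{\pi^2s}\epsilon A_0+2t\bar J+C\sum_{\tau=1}^{t-1}G_{w_\tau}\preceq\frac{C(s+t)}\epsilon A_t,
\quad\text{where } A_t=\bar J+A_0+\frac1{s+t}\sum_{\tau=1}^{t-1}G_{w_\tau}.
\end{equation}
By~\eqref{eq:M2} and Assumption~\ref{ass:x}, $\bar J\preceq A_t\preceq CI$.

\paragraph{Step 3: the van Trees inequality.}
Fix $X_t=X$, which is independent of $\nu$ and of the past. Let $\widehat p$ be $p_t$ clipped to $[0,P]^n$. For fixed features, seed and past purchases, $\widehat p$ does not depend on $\nu$. Integration by parts gives
\[
\int(\widehat p-p_\nu(X))\,\nabla(\varpi L_t)^\sT\de\nu=\int\nabla_\nu p_\nu(X)\,\varpi L_t\,\de\nu .
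\]
Sum over the finitely many purchase histories, and average over the seed and the past features. The result is $\E[(\widehat p-p_\nu(X))S_t^\sT]=K(X)$. Expanding $\E\|\widehat p-p_\nu(X)-K(X)\cI_t^{-1}S_t\|^2\ge0$ now yields
\[
\E\|\widehat p-p_\nu(X)\|^2\ge\tr\big(K(X)\cI_t^{-1}K(X)^\sT\big).
\]
The left side is at most $Cw_t(X)$, because $p_\nu(X)\in[0,P]^n$. Averaging over $X$ and using~\eqref{eq:info} and Lemma~\ref{lem:sens},
\begin{equation}\label{eq:vt}
\bar w_t\ge c\tr(Q\,\cI_t^{-1})\ge\frac{c\,\epsilon}{s+t}\tr A_t^{-1}.
\end{equation}

\paragraph{Step 4: comparison with the design problem.}
Define the designs
\[
\omega(X)=P^{-2}\,\E_\varpi\|p_\nu(X)-p_{\nu_0}(X)\|_\infty^2,\qquad
v_t=\frac13\Big(w_0+\omega+\frac1{s+t}\sum_{\tau=1}^{t-1}w_\tau\Big).
\]
By~\eqref{eq:lip} and~\eqref{eq:radius}, $s\bar\omega\le C\psi$. With~\eqref{eq:budget}, this gives $s\bar v_t\le C_3\big(\psi+s\cR/(s+t)\big)$ for some $C_3\ge1$.

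By~\eqref{eq:M1}, $\bar J\preceq2J_{\nu_0}+2P^2G_\omega$. Hence, with $a=1/(2C_3)$, we have $A_t\preceq C(J_{\nu_0}+G_{av_t})$. The design $av_t$ is feasible in~\eqref{eq:Psi}, so
\[
\tr A_t^{-1}\ge c\tr(J_{\nu_0}+G_{av_t})^{-1}\ge c\,(\psi-as\bar v_t)\ge\frac c2\Big(\psi-\frac{s\cR}{s+t}\Big).
\]
Insert this into~\eqref{eq:vt} and sum over $t\le T$. We have $\sum_ts/(s+t)^2\le1$, and $\sum_t1/(s+t)\ge\log(1+T/(2s))$ because $s\ge1$. By~\eqref{eq:budget},
\[
\cR\ge c\,\epsilon\,\big[\psi\log(1+T/(2s))-\cR\big].
\]
Since $\epsilon\le1$ and $T\ge s$, it follows that $\cR\ge c\,\epsilon\psi\log(eT/s)$. Finally, $\epsilon\psi=\min\{\psi,sr^2/2\}$. \qed

\section{Proof of Proposition~\ref{pro:price}}
The right side of the equation for $B$ is positive and decreasing in $B$. So the root is unique and positive, and it is smooth by the implicit function theorem. If $L_0B\ge1$, then $1\le L_0B\le Ne^{W-L_0B}$. Hence $L_0B\le1+W+\log N$ in every case, and $p_i^*\le P$.

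Put $u_i^*=\alpha_i-\beta_ip_i^*$ and $f_i=e^{u_i^*}/\beta_i$, so that $\sum_if_i=B$ and $c\le f_i\le C$. For a price vector $p$, let $z_i=\beta_i(p_i-p_i^*)$. Then $(p_i-B)e^{u_i}=f_i(1+z_i)e^{-z_i}$, and therefore
\[
B-\rev(p)=q_\emptyset\Big[B-\sum_i(p_i-B)e^{u_i}\Big]=q_\emptyset\sum_if_i\,\chi(z_i),\qquad\chi(z)=1-(1+z)e^{-z}.
\]
We have $\chi(0)=0$, $\chi'(z)=ze^{-z}$ and $\chi(\infty)=1$. So $\chi(z)$ is within constant factors of $\min\{1,z^2\}$ on $[-WP,\infty)$, which contains every $z_i$. Also $1/(1+Ne^W)\le q_\emptyset\le1$ for nonnegative prices. This proves~\eqref{eq:gap}.

Differentiating the equation for $B$ gives $\de B=\sum_jf_j(\de\alpha_j-p_j^*\de\beta_j-\beta_j\de B)$. Thus $(1+\sum_je^{u_j^*})\,\de B=\sum_jf_j(\de\alpha_j-p_j^*\de\beta_j)$, and~\eqref{eq:dg} follows. \qed

\section{Proof of Lemma~\ref{lem:Psi}}
(i) Both monotonicity properties hold for the objective at each fixed $w$, and so for its infimum. By~\eqref{eq:M2}, $J_\nu+G_w\preceq CI$, which gives $\Psi_s\ge cd$. The design $w\equiv\sqrt{d/s}$ gives $\Psi_s\le(1+2/c_{\min})\sqrt{ds}$.

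(ii) Let $\omega(X)=\|p_\nu(X)-p_{\nu'}(X)\|_\infty^2/C_4$. By~\eqref{eq:lip}, we can choose $C_4\ge1$ so that $\omega\le1$ and $\bar\omega\le\|\nu-\nu'\|^2$. Given a design $w$, let $w'=a(w+\omega)/2$, which is also a design. By~\eqref{eq:M1},
\[
J_\nu+G_w\preceq2J_{\nu'}+2C_4G_\omega+G_w\preceq\frac{4C_4}a\,(J_{\nu'}+G_{w'}).
\]
Hence
\[
\Psi_s(\nu')\le s\bar w'+\frac{4C_4}a\tr(J_\nu+G_w)^{-1}
\le\frac{4C_4}a\big[s\bar w+\tr(J_\nu+G_w)^{-1}\big]+as\|\nu-\nu'\|^2.
\]
Take the infimum over $w$. \qed

\section{Proof of Lemma~\ref{lem:rule}}
Condition on the history before episode $k$, and write $\ell=\ell_k$. Fix a design $w$ for which $A=J_{\hnu^{k-1}}+G_w$ is invertible, and let $\psi=\ell\bar w+\tr A^{-1}$. It suffices to prove the bound $C\psi$, since we may then take the infimum over $w$.

Let $U_j$ be the matrix $U$ after $j$ periods of the targeting phase, and let $h_j=\tr U_j^{-1}$. Then $h_0\le2d/\rho\le1$. In period $j$, let $\sigma_j^b=\tr(U_{j-1}^{-2}M(X,p^b))$ for $b\in\{0,1\}$, and let $\sigma_j$ be the same quantity at the posted prices. For the matrix $Z$ of this period, the Woodbury identity reads
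\[
U_{j-1}^{-1}-U_j^{-1}=U_{j-1}^{-1}Z^\sT\big(I+ZU_{j-1}^{-1}Z^\sT\big)^{-1}ZU_{j-1}^{-1}.
\]
By~\eqref{eq:M2}, $Z^\sT Z\preceq\rho I\preceq U_{j-1}$, so $ZU_{j-1}^{-1}Z^\sT\preceq I$. Therefore
\begin{equation}\label{eq:dec}
h_{j-1}-h_j\ge\sigma_j/2\ge0 .
\end{equation}

\paragraph{A recursion for the trace.}
Rule~\eqref{eq:rule} ensures that $\sigma_j\ge\sigma_j^0\ge0$ and $\sigma_j\ge\sigma_j^1-\ell/j^2$. As $0\le w\le1$,
\[
3\sigma_j\ge\sigma_j^0+w(X)\big(\sigma_j^0+\sigma_j^1-\ell/j^2\big).
\]
The current $X$ is independent of $U_{j-1}$. Using~\eqref{eq:M3} and $c_1\le1$,
\[
3\,\E_k[\sigma_j\mid U_{j-1}]\ge c_1\tr(U_{j-1}^{-2}A)-\frac{\ell\bar w}{j^2}\ge\frac{c_1h_{j-1}^2}\psi-\frac\psi{j^2}.
\]
The last step is the Cauchy--Schwarz inequality $(\tr U^{-1})^2\le\tr(U^{-2}A)\tr A^{-1}$. By~\eqref{eq:dec} and Jensen's inequality, the nonincreasing sequence $\bar h_j=\E_kh_j$ satisfies
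\begin{equation}\label{eq:rec}
\bar h_j\le\bar h_{j-1}-\frac{c_1\bar h_{j-1}^2}{6\psi}+\frac\psi{6j^2}.
\end{equation}

Since $\psi\ge cd$, we can fix $C_5$ with $C_5\psi\ge1$ and $c_1C_5^2/6\ge2C_5+2/3$. We claim that
\begin{equation}\label{eq:claim}
\bar h_j\le\frac{C_5\psi}{j+1}\qquad\text{for }0\le j\le\ell .
\end{equation}
This holds for $j=0$. Suppose it holds for $j-1$. If $\bar h_{j-1}\le C_5\psi/(j+1)$, monotonicity gives the claim for $j$. Otherwise~\eqref{eq:rec} and $j+1\le2j$ give
\[
\bar h_j-\frac{C_5\psi}{j+1}\le\frac{C_5\psi}{j(j+1)}-\frac{c_1C_5^2\psi}{6(j+1)^2}+\frac\psi{6j^2}
\le\frac\psi{(j+1)^2}\Big(2C_5-\frac{c_1C_5^2}6+\frac23\Big)\le0 .
\]
This proves~\eqref{eq:claim}. Taking $j=\ell$ gives $\ell\,\E_k\tr(U^k)^{-1}\le C_5\psi$.

\paragraph{The number of markups.}
A markup in period $j$ requires $\sigma_j>\ell/j^2$, and then $h_{j-1}-h_j\ge\ell/(2j^2)$ by~\eqref{eq:dec}. Summing by parts and using~\eqref{eq:claim},
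\[
\E_kD_k\le\frac2\ell\sum_{j=1}^\ell j^2(\bar h_{j-1}-\bar h_j)\le\frac2\ell\sum_{j=1}^\ell(2j-1)\,\bar h_{j-1}\le4C_5\psi .
\]
This completes the proof. \qed

\section{Proof of Proposition~\ref{pro:est}}
\paragraph{Step 1: two properties of $\varphi$.}
The first term of $\varphi$ has gradient $q(u)$ and Hessian $\Omega(u)=\diag(q)-qq^\sT\preceq I$. By Cauchy--Schwarz, $\Omega(u)\succeq q_\emptyset\diag(q)$, so $\Omega(u)\succeq\kappa I$ for $\|u\|\le2R$. The second term is convex and continuously differentiable. It is twice differentiable off the sphere $\|u\|=R$, with Hessian at least $I/2$ for $\|u\|\ge2R$. A segment meets that sphere at most twice and $\kappa\le1/2$, so integration along segments gives
\begin{equation}\label{eq:sc}
\<\nabla\varphi(u)-\nabla\varphi(u'),u-u'\>\ge\kappa\|u-u'\|^2\qquad\text{for all }u,u'.
\end{equation}
Now let $\|u\|\le R-1$. The second derivatives of $q$ are bounded on $\reals^n$. At $u+v$, the gradient of the second term of $\varphi$ has norm at most $(\|v\|-1)_+\le\|v\|^2$. Hence
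\begin{equation}\label{eq:taylor}
\|\nabla\varphi(u+v)-q(u)-\Omega(u)v\|\le C\|v\|^2\qquad\text{for all }v.
\end{equation}

\paragraph{Step 2: linearization.}
Condition on the earlier episodes and on all features and prices of episode $k$. Denote this conditional expectation by $\E'$. Write $U=U^k$ and $b=\hnu^{k-1}-\nu_0$. Sums over $t$ run over $E_k$.

The utilities $u_t=Z_t\nu_0$ satisfy $\|u_t\|\le R-1$. The errors $\varepsilon_t=y_t-q(u_t)$ are independent and centered, with $\|\varepsilon_t\|\le2$ and covariance $\Omega(u_t)$. Define
\[
H=\rho I+\sum_tZ_t^\sT\Omega(u_t)Z_t,\qquad \xi=H^{-1}\sum_tZ_t^\sT\varepsilon_t .
\]
Then $H\succeq\kappa U$, and
\begin{equation}\label{eq:xi}
\E'\|\xi\|^2\le\tr H^{-1}\le\kappa^{-1}\tr U^{-1}.
\end{equation}
By the choice of $\xi$, the linear terms cancel in the gradient of~\eqref{eq:loss} at $\nu_0+\xi$. By~\eqref{eq:taylor},
\[
\nabla\cL_k(\nu_0+\xi)=\sum_tZ_t^\sT r_t-\rho b,\qquad\text{with }\|r_t\|\le C\|Z_t\xi\|^2 .
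\]
Since $\nabla\cL_k(\hnu^k)=0$, inequality~\eqref{eq:sc} gives $\kappa\|\hnu^k-\nu_0-\xi\|_U\le\|\nabla\cL_k(\nu_0+\xi)\|_{U^{-1}}$. Moreover, $U\succeq\sum_tZ_t^\sT Z_t$ implies $\|\sum_tZ_t^\sT r_t\|_{U^{-1}}^2\le\sum_t\|r_t\|^2$. Using $U\succeq\rho I$, we obtain
\begin{equation}\label{eq:split}
\|\hnu^k-\nu_0\|^2\le2\|\xi\|^2+\frac C\rho\sum_t\|Z_t\xi\|^4+\frac{4\rho}{\kappa^2}\,b^\sT U^{-1}b .
\end{equation}

\paragraph{Step 3: the nonlinear term.}
Let $z$ be a row of one of the matrices $Z_t$. Then $\<z,\xi\>=\sum_t\<Z_tH^{-1}z,\varepsilon_t\>$ is a sum of independent centered terms bounded by $a_t=2\|Z_tH^{-1}z\|$. We have
\[
\sum_ta_t^2\le4z^\sT H^{-1}UH^{-1}z\le4\kappa^{-2}z^\sT U^{-1}z .
\]
Expanding the fourth power, and then using Cauchy--Schwarz and $\|z\|^2\le\rho$,
\[
\E'\<z,\xi\>^4\le3\Big(\sum_ta_t^2\Big)^2\le C(z^\sT U^{-1}z)^2\le C\rho\;z^\sT U^{-2}z .
\]
The sum of $zz^\sT$ over all rows of the episode is at most $U$, and each $Z_t$ has at most $N$ rows. Therefore
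\begin{equation}\label{eq:fourth}
\E'\sum_t\|Z_t\xi\|^4\le C\rho\tr U^{-1}.
\end{equation}

\paragraph{Step 4: the inherited error.}
Let $S$ be the sum of $M(X_t,p_t)$ over the warm-up phase, and let $\bar S=\E_kS$. By~\eqref{eq:M3}, $\bar S\succeq(mc_1c_{\min}/2)I$. Put $v=\bar S^{-1}b$, so that $b=Sv+(\bar S-S)v$. Since $U\succeq\rho I+S$,
\[
b^\sT U^{-1}b\le2v^\sT Sv+\frac2\rho\|(S-\bar S)v\|^2 .
\]
Given the earlier episodes, $S$ is a sum of i.i.d.\ matrices $M$ with $M^2\preceq\rho M$. So $\E_k\|(S-\bar S)v\|^2\le\rho\,v^\sT\bar Sv$. By the choice of $m$ in~\eqref{eq:tune},
\begin{equation}\label{eq:inherit}
\E_k[b^\sT U^{-1}b]\le4b^\sT\bar S^{-1}b\le\frac{8\|b\|^2}{mc_1c_{\min}}\le\frac{\kappa^2}{32\rho}\|b\|^2 .
\end{equation}
Take $\E_k$ in~\eqref{eq:split} and apply~\eqref{eq:xi}, \eqref{eq:fourth} and~\eqref{eq:inherit}. \qed

\section{Proof of Lemma~\ref{lem:sens}}\label{app:sens}
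Fix $X$ and $\Delta=(\Delta_\theta,\Delta_\gamma)\in\reals^{2d}$. Put $b=X\Delta_\gamma$, $a_i=\E_\varpi\beta_i^{-2}\ge W^{-2}$ and $Z_\nu=Z(X,p_\nu(X))$. No clipping occurs on an admissible ball, so~\eqref{eq:dg} gives
\begin{equation}\label{eq:K}
(K(X)\Delta)_i=-a_ib_i+\E_\varpi\sum_j\frac{q_j^*}{\beta_j}\,(Z_\nu\Delta)_j .
\end{equation}
Hence $\|X\Delta_\gamma\|^2\le C(\|K(X)\Delta\|^2+\E_\varpi\|Z_\nu\Delta\|^2)$. The same bound holds for $\|X\Delta_\theta\|^2$, because $X\Delta_\theta=Z_\nu\Delta+\diag(p_\nu(X))\,b$ for every $\nu$. Averaging over $X$ gives $I\preceq C(Q+\bar J)$. Since $\bar J\preceq A$,
\begin{equation}\label{eq:s1}
\tr A^{-1}\le C\tr(QA^{-1})+Cd .
\end{equation}

To absorb the last term, take $\Delta_\theta=0$ and put $y=-K(X)\Delta$. Then~\eqref{eq:K} becomes $y_i=a_ib_i+\<\mu,b\>$, with $\mu_j=\E_\varpi[q_j^*p_j^*/\beta_j]\ge0$. Multiplying by $\mu_i/a_i$ and summing,
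\[
\sum_i\frac{\mu_i}{a_i}\,y_i=\Big(1+\sum_i\frac{\mu_i}{a_i}\Big)\<\mu,b\> .
\]
So $|\<\mu,b\>|\le\|y\|_\infty$ and $|b_i|\le2W^2\|y\|_\infty$. Averaging over $X$ shows that $\Delta^\sT Q\Delta\ge c\|\Delta\|^2$ on the $d$-dimensional subspace $\Delta_\theta=0$. Thus $\tr Q\ge cd$. As $A\preceq CI$, we get $\tr(QA^{-1})\ge cd$, and the lemma follows from~\eqref{eq:s1}. \qed

\section{Proof of the Corollaries}
\subsection{Proof of Corollary~\ref{cor:finite}}
Write $\cR^*=\Regret^*(T,\cV)$ and $s_0=d/r^4$. Fix $\nu_1\in\cV$ and $s\in[s_0,T]$. Then $\Psi_s(\nu_1)\le C\sqrt{ds}\le Csr^2$. So the radius $r_1$ defined by $r_1^2=\min\{r^2,\Psi_s(\nu_1)/(2s)\}$ satisfies $sr_1^2\ge c\Psi_s(\nu_1)$.

The point $\nu_1$ lies in a ball of radius $r$ inside $\cV$. Shrinking that ball toward $\nu_1$ gives a ball $\ball(\nu_2,r_1)\subseteq\cV$ that contains $\nu_1$. Lemma~\ref{lem:Psi}(ii) with $a=1$ gives $\Psi_s(\nu_1)\le C\Psi_s(\nu_2)+\Psi_s(\nu_1)/2$, so $\Psi_s(\nu_2)\ge c\Psi_s(\nu_1)$. Theorem~\ref{thm:lower}, applied to $\ball(\nu_2,r_1)$, now yields
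\[
\Psi_s(\nu_1)\le\frac{C\,\cR^*}{\log(eT/s)}\qquad\text{for }s_0\le s\le T .
\]
Hence $\int_{s_0}^T\Psi_s(\nu_1)\,\de s/s\le C\cR^*\log\log(eT/s_0)$. Since $T/s_0\ge r^{-2}$, the rest of $\Phi_T(\nu_1)$ is at most
\[
C\Psi_{s_0}(\nu_1)\log(e/r^4)\le C\Psi_{s_0}(\nu_1)\log(eT/s_0)\le C\cR^* .
\]
Theorem~\ref{thm:upper} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:asym}}
Write $J=J_{\nu_0}$, and suppose first that $J$ is invertible. The design $w=0$ gives $\Psi_s\le\tr J^{-1}$. Any better design has $\bar w\le\tr J^{-1}/s$, and $G_w\preceq Nd\,\bar w\,I$. So $\Psi_s\to\tr J^{-1}$ as $s\to\infty$. Apply Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} with $s=\sqrt T$.

Now let $J$ be singular. The design $w\equiv1$ gives $\Gamma\le2\sqrt{k/c_{\min}}$. For every design, $\tr(V^\sT G_wV)^{-1}\ge k^2/\tr G_w\ge k^2/(2Nd\,\bar w)$, which gives $\Gamma\ge ck/\sqrt d$.

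For $A\succ0$ we have $V^\sT A^{-1}V\succeq(V^\sT AV)^{-1}$. Since $JV=0$, the objective in~\eqref{eq:Psi} is therefore at least $s\bar w+\tr(V^\sT G_wV)^{-1}\ge\Gamma\sqrt s$. Conversely, fix $w$ with $V^\sT G_wV\succ0$. Block inversion along the kernel and range of $J$ shows that
\[
\eta\tr(J+\eta G_w)^{-1}\to\tr(V^\sT G_wV)^{-1}\qquad\text{as }\eta\downarrow0.
\]
Use the design $\eta w$ with $\eta^2=\tr(V^\sT G_wV)^{-1}/(s\bar w)$, let $s\to\infty$, and then optimize over $w$. This gives $\Psi_s/\sqrt s\to\Gamma$, and so $\Phi_T/\sqrt T\to2\Gamma$. Apply Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} with $s=T$. \qed

\subsection{Proof of Corollary~\ref{cor:comp}}
\paragraph{Part (i).}
Let $\lambda=\delta+\prob(n\ge2)\upsilon(\nu)$, and note that $\lambda\le C$. We show that $J_\nu\succeq c\lambda I$. Draw $x_1,\dots,x_N$ independently of $n$, and let $X$ consist of the first $n$ of them. For $b\in[0,P]$ put
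\[
f(x,b)=\frac{e^{\<x,\theta\>-1-b\<x,\gamma\>}}{\<x,\gamma\>},\qquad \phi_j(b)=b-\sum_{i\le j}f(x_i,b).
\]
Then $c\le f\le C$ and $1\le\phi_j'\le C$. The root $B_j\in[0,P]$ of $\phi_j$ is the optimal revenue of the first $j$ products. The optimal price of product $1$ is $p_1^*=1/\beta_1+B_n$. We bound its variance given $x_1$ in two ways.

First, $\phi_{j+1}(B_j)=-f(x_{j+1},B_j)\le-c$, so $B_{j+1}-B_j\ge c$. If $n'$ is an independent copy of $n$, then
\[
\Var(B_n\mid x_1,\dots,x_N)\ge c\,\prob(n\ne n')\ge c\,\delta .
\]
Second, condition on $n=j\ge2$ and on every row except $x_2$, and let $b$ be the conditional mean of $B_j$. Then $|\phi_j(b)|\le C|B_j-b|$. Under this conditioning,
\[
\upsilon(\nu)\le\Var\big(\log f(x_2,b)\big)\le C\Var\big(f(x_2,b)\big)=C\Var\big(\phi_j(b)\big)\le C\Var(B_j).
\]
By the law of total variance, the two bounds give $\Var(p_1^*\mid x_1)\ge c\lambda$.

Given $x_1$, the second moment matrix of $(1,-p_1^*)$ has determinant $\Var(p_1^*\mid x_1)$ and trace at most $1+P^2$. It is therefore at least $c\lambda I_2$. Keeping only product $1$ in $J_\nu$, and using $\E[x_1x_1^\sT]\succeq(c_{\min}/N)I$, we get $J_\nu\succeq c\lambda I$.

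For $s\ge d$ it follows that $\Psi_s\le C\min\{\sqrt{ds},d/\lambda\}\le C\sqrt{ds}/(1+\lambda\sqrt{s/d})$. Moreover,
\[
\int_0^T\frac{\sqrt{d/s}}{1+\lambda\sqrt{s/d}}\,\de s=2F_T(\lambda),
\]
and $F_T(\lambda)\ge d/(1+\lambda)$ for $T\ge d$. Hence $\Phi_T\le CF_T(\lambda)$, and Theorem~\ref{thm:upper} applies. The integral also shows that $F_T$ is decreasing in $\lambda$.

\paragraph{Part (ii).}
Let $\theta_0=0$, $\gamma_0=\frac12(L_0+W)e_1$ and $r=\min\{1,(W-L_0)/3\}/\sqrt d$. The ball $\ball(\nu_0,r)$ is admissible, and its points satisfy $\|\nu\|_1\le W$. Under $\nu_0$, all products in a set have the same optimal price, which depends only on $n$. Let $\bar p$ be its value at the most likely size.

Consider the $d$-dimensional subspace $\{(\bar pv,v):v\in\reals^d\}$, with orthonormal basis $\Delta_1,\dots,\Delta_d$. The matrix $Z(X,p_{\nu_0}(X))$ vanishes on it when $n$ takes its most likely value. Since $n$ is independent of the rows, $\Delta_j^\sT J_{\nu_0}\Delta_j\le C\delta$. Also $\tr G_w\le2Nd\,\bar w$. So for $A=J_{\nu_0}+G_w$,
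\[
\tr A^{-1}\ge\sum_{j=1}^d\frac1{\Delta_j^\sT A\Delta_j}\ge\frac{d^2}{\sum_j\Delta_j^\sT A\Delta_j}\ge\frac{c\,d}{\delta+\bar w}.
\]
Treating $\bar w\le\delta$ and $\bar w>\delta$ separately gives $\Psi_s(\nu_0)\ge c\min\{d/\delta,\sqrt{ds}\}$. For $s\ge d^3$ we also have $sr^2\ge c\sqrt{ds}$. By Theorem~\ref{thm:lower}, the minimax regret is at least
\[
c\min\{d/\delta,\sqrt{ds}\}\,\log(eT/s)\qquad\text{for every }s\in[d^3,T].
\]
If $\delta^2T\le d$, take $s=T$. The bound is $c\sqrt{dT}\ge cF_T(\delta)$. Otherwise take $s=\max\{d^3,d/\delta^2\}$. Since $T\ge d^4$, we have $\log(eT/s)\ge\frac14\log(e\delta^2T/d)$. The bound is then at least $c\,(d/\delta)\log(e\delta^2T/d)\ge cF_T(\delta)$. \qed

\end{document}
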